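# Complexity, Convexity and Global Computation of High Dimensional Empirical Likelihood for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood (EL) inference for regression coefficients requires the global minimum of a nonconvex function. We study when this minimum can be found, with $n$ observations and $p$ regressors. For arbitrary data the problem is NP-hard, and so is approximating the length of the EL interval for one coefficient at a fixed critical value. In the Gaussian linear model with $p\to\infty$ and $p=o(n/\log^2n)$, the EL confidence region has a sharp transition: with probability tending to one, it is convex if $\limsup p^2/n<2$ and nonconvex if $\liminf p^2/n>2$. Computation remains possible far beyond this transition. For well conditioned sub-Gaussian designs, sub-Gaussian errors satisfying conditional moment bounds, and $p=o(n/\log^2n)$, gradient descent from least squares converges linearly to the unique global minimizer on any given affine subspace through the true parameter. For Gaussian designs with independent errors, under conditions on the tuning parameter and the signal, the same method finds the global minimizer of the penalized EL. This minimizer has the oracle property and satisfies Wilks's theorem in the same range of dimensions.

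*Some key words*: Confidence region; Empirical likelihood; Global optimization; High dimensional data analysis; NP-hardness; Variable selection.

## 1 Introduction

Empirical likelihood (EL) gives tests and confidence regions without a parametric model (Owen, 1988, 2001). Its computation has two layers. The inner layer evaluates the likelihood at one parameter value and is a well understood convex problem (Owen, 2013). The outer layer optimizes over the parameter, and is needed whenever a nuisance parameter is profiled out or a submodel is fitted. For a mean the outer problem is also convex (Hall and La Scala, 1990). For the linear model of Owen (1991) it is not.

The outer layer is central to the penalized empirical likelihood (PEL) of Tang and Leng (2010). Under conditions that imply $p=o(n^{1/2})$, they obtained the oracle property and Wilks's theorem for linear models. Their estimator and test are defined through global minima, whereas their proofs study a minimum in a shrinking ball around the true parameter. They reported that a local algorithm works well from a good starting point, and suggested that sparsity eases profiling. This leaves a basic question: can the quantities in the definitions be computed, and does a local algorithm return them?

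Later work has mainly addressed other questions. Leng and Tang (2012) and Chang, Chen and Chen (2015) treated general estimating equations whose number grows slowly. Chang, Tang and Wu (2018) reached much larger dimensions by also penalizing the multiplier, which changes the criterion. A recent preprint (arXiv:2612.22418) improves the growth rate for the EL ratio at the true parameter, where there is no outer problem. Closer to our question, Liang and Chen (2023) studied consistency of the global maximizer in fixed dimension, and Chang, Tang and Zhu (2024) replaced optimization by sampling. The nearest hardness result known to us is that of Moitra and Rohatgi (2022). It concerns the least mass that must be deleted from a sample to make a least squares coefficient vanish.

We give three answers for linear models. First, profiling is NP-hard for arbitrary data, even without a penalty and even for one coefficient at a fixed critical value. Second, in the Gaussian model the confidence region loses its convexity at $p=(2n)^{1/2}$. The square root barrier is therefore a feature of EL itself, and not only of its Taylor expansion. Third, under sub-Gaussian designs and suitable error conditions, ordinary gradient descent finds the global minimum for $p$ almost as large as $n$. For Gaussian designs this leads to a computable global PEL estimator with the oracle and Wilks properties in that range.

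Section 2 treats arbitrary data and Section 3 the shape of the confidence region. Sections 4 and 5 give the results on computation and on PEL. Section 6 discusses their limits. The proofs are in the Appendix.

## 2 Profile Empirical Likelihood for Linear Models

Let the design matrix $X$, with rows $X_i^T\in\mathbb R^p$, have full column rank. Put $r_i=Y_i-X_i^T\beta$ and $\phi(u)=u-1-\log u$. The negative log EL ratio is

$$
\ell(\beta)=\inf\Big\{\sum_{i=1}^n\phi(u_i):u_i>0,\ \sum_{i=1}^nu_iX_ir_i=0\Big\}
=\sup_\lambda\sum_{i=1}^n\log(1+\lambda^TX_ir_i).\tag{2.1}
$$

The supremum is over $\lambda$ for which the logarithms are defined. The usual constraint $\sum u_i=n$ holds automatically at the minimum, by rescaling. If $\ell(\beta)<\infty$, the optimal weights satisfy

$$
u_i=\frac1{1+l_ir_i}>0,\qquad l_i=\lambda^TX_i,\qquad\sum_iu_iX_ir_i=0,\tag{2.2}
$$

and every solution of (2.2) is optimal. If also $\sum u_i^2r_i^2X_iX_i^T$ is nonsingular, the implicit function theorem shows that $\ell$ is smooth near $\beta$, with

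$$
\nabla\ell(\beta)=-\sum_iu_il_iX_i .
$$

The confidence region with critical value $c$ is $\mathcal C(c)=\{\beta:2\ell(\beta)\le c\}$. It consists of the weighted least squares estimates whose weights satisfy $2\sum\phi(u_i)\le c$, so it is compact and connected. Its projection on a coordinate is the EL interval for that coefficient. Fitting or testing the submodel with support $\mathcal B$ requires

$$
\ell_{\mathcal B}=\inf\{\ell(\beta):\beta_j=0\text{ for }j\notin\mathcal B\}.
$$

In the following theorem the input is a rational data set, and $p$ is part of the input.

**Theorem 1.**

1. *(Submodels) For every fixed $\delta>0$, it is NP-hard to distinguish $\ell_{\mathcal B}\le\delta$ from $\ell_{\mathcal B}=\infty$, given the data and $\mathcal B$. This holds even for integer data of polynomially bounded magnitude.*
2. *(One coefficient) Fix a rational critical value $c>0$ and $\gamma\in(0,1)$. It is NP-hard to approximate the length of the EL interval for $\beta_p$ within a factor $\exp(n^{1-\gamma})$. It is also NP-hard to decide whether this interval contains a given rational number.*

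Part 1 says that, unless P = NP, no polynomial time algorithm can always tell a nominal p-value near one from a nominal p-value of zero. The support is given, so the difficulty is separate from that of subset selection. Part 2 applies, for instance, with $c=3.84$.

Appending zero observations does not change $\ell$. Hence a restriction such as $p\le n^{1/10}$ does not make either decision problem easier, and we turn to data generated by a model.

## 3 Shape of the Confidence Region

Consider the linear model

$$
Y_i=X_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,
$$

with independent and identically distributed pairs $(X_i,\epsilon_i)$. Let $\tilde\beta$ be the least squares estimator. In fixed dimension the EL region is asymptotically the Wald ellipsoid around $\tilde\beta$. The next theorem shows how this picture fails as $p$ grows.

**Theorem 2.** *Let $X_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$ be independent, with $\Sigma$ nonsingular and $\sigma>0$. Suppose that $p\to\infty$, $p=o(n/\log^2n)$ and $c_n/p\to1$.*

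1. *If $\limsup p^2/n<2$, then with probability tending to one $\mathcal C(c_n)$ is convex, and $\nabla^2\ell$ is positive definite on it.*
2. *If $\liminf p^2/n>2$, then with probability tending to one $\mathcal C(c_n)$ is not convex.*
3. *If $p^2/n\to\infty$, then*

$$
\sup_{\beta\in\mathcal C(c_n)}\frac{n(\beta-\tilde\beta)^T\Sigma(\beta-\tilde\beta)}{\sigma^2c_n}\ge\Big\{\frac12-o_p(1)\Big\}\log\frac np .
$$

The theorem covers $c_n=\chi^2_{p,1-\alpha}$ for every fixed $\alpha$. The ratio in part 3 tends to one for the Wald ellipsoid, so the EL region has a diameter of strictly larger order.

The constant 2 arises as follows, taking $\Sigma=I$ and $\sigma=1$. Move the fitted value of one observation a distance $t$ towards its response, leaving the residual $x=\epsilon_i-t>0$. When $tx>1$, EL gives that observation a weight of order $n/p$, and $\ell$ is approximately $n/p$ times

$$
f(\epsilon_i,t)=\frac tx-\frac1{2x^2}.\tag{3.1}
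$$

The second derivative in $t$ is $(2\epsilon_ix-3)/x^4$. It first becomes negative near $\epsilon_i=3/\sqrt2$ and $t=\sqrt2$, where $f=1$. The region reaches such points when $p/2>n/p$.

## 4 Global Computation

Let $\mathcal M\subset\mathbb R^p$ be a nonrandom affine subspace, and let $\Pi$ be the orthogonal projection on its direction space. Start at the least squares estimator $\beta^{(0)}$ restricted to $\mathcal M$, and iterate

$$
\beta^{(k+1)}=\beta^{(k)}-\frac sn\,\Pi\nabla\ell(\beta^{(k)}).\tag{4.1}
$$

Each step solves the convex inner problem once. This is the gradient version of the nested algorithm in Owen (2001, Chapter 12). We use the following conditions, with constants that do not depend on $n$.

**A.1** The eigenvalues of $\Sigma=E(X_iX_i^T)$ lie in $[C_1,C_2]\subset(0,\infty)$, and $E\exp\{(v^TX_i)^2/C_3\}\le2$ for every unit vector $v$.

**A.2** $E(X_i\epsilon_i)=0$, $E(\epsilon_i^2\mid X_i)\ge C_4>0$ and $E(|\epsilon_i|^3\mid X_i)\le C_5$.

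**A.3** As $n\to\infty$, $p\to\infty$, and there is a sequence $b=b_n\ge1$ with $nP(|\epsilon_i|>b)\to0$ and $\rho=pb^2(\log n)/n\to0$.

Condition A.2 allows heteroscedasticity and a nonlinear regression function. For sub-Gaussian errors, A.3 permits $p=o(n/\log^2n)$. For a fixed error distribution with twelve moments, the fewest assumed by Tang and Leng, it permits $p\log n=O(n^{5/6})$.

**Theorem 3.** *Assume A.1–A.3 and $\operatorname{dist}(\beta_0,\mathcal M)=O\{(p/n)^{1/2}\}$. There are positive constants $s_0,c_0,c_1$, depending only on $C_1,\dots,C_5$, such that for each fixed $s\in(0,s_0]$ the following hold with probability tending to one.*

1. *(Global optimality) The function $\ell$ has a unique global minimizer $\hat\beta$ on $\mathcal M$. Moreover, for every $\beta\in\mathbb R^p$ with $\ell(\beta)\le c_0n$,*

$$
\ell(\beta)\ge\ell(\hat\beta)+\nabla\ell(\hat\beta)^T(\beta-\hat\beta)+\frac{c_1n}{b^2}\|\beta-\hat\beta\|^2.\tag{4.2}
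$$

2. *(Linear convergence) All the iterates (4.1) are well defined, and*

$$
\|\beta^{(k)}-\hat\beta\|\le(1-c_1s)^k\|\beta^{(0)}-\hat\beta\|\qquad(k\ge0).
$$

We make two remarks.

1. The dimension of $\mathcal M$ is unrestricted, so both submodels and profiles of one coefficient are covered. Relative accuracy $\delta$ requires $O\{\log(1/\delta)\}$ convex problems, with a constant free of $n$ and $p$. The proof also applies simultaneously to polynomially many prespecified subspaces obeying a common distance bound, such as a grid of hypotheses for one coefficient.

2. Inequality (4.2) holds across the region that Theorem 2 shows to be nonconvex. It needs only that the multipliers $l_i$ at $\hat\beta$ are uniformly small compared with the reciprocal of the largest residual. We verify this along the whole path (4.1) by deleting one observation at a time. That device comes from El Karoui et al. (2013), and its use along a gradient path from Ma et al. (2020).

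## 5 Penalized Empirical Likelihood

The PEL criterion of Tang and Leng (2010) is

$$
\ell_p(\beta)=\ell(\beta)+n\sum_{j=1}^pp_\tau(|\beta_j|),
$$

where $p_\tau$ is the SCAD penalty of Fan and Li (2001) with a fixed constant $a>2$. This penalty is nondecreasing. It equals $\tau t$ for $t\le\tau$ and $(a+1)\tau^2/2$ for $t\ge a\tau$. Let $\mathcal B$ now be the support of $\beta_0$, and let $d=|\mathcal B|$. The distributional results use one further condition.

**A.4** $X_i\sim N(0,\Sigma)$, and $\epsilon_i$ is independent of $X_i$ and has a fixed distribution with mean zero and variance $\sigma^2$.

Put $\kappa=\{(\log n)/n\}^{1/2}$ if A.4 is assumed, and $\kappa=(p/n)^{1/2}$ otherwise.

**B.1** $\tau/(b\kappa)\to\infty$ and $d\tau^2\to0$.

**B.2** $\min_{j\in\mathcal B}|\beta_{0j}|/(b\tau)\to\infty$.

Under A.3 and A.4, Condition B.1 can be met for every $d\le p$. Without A.4 it requires $dpb^2=o(n)$.

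**Theorem 4.** *Assume A.1–A.3, B.1 and B.2.*

1. *(Global minimizer) With probability tending to one, $\ell_p$ has a unique global minimizer $\hat\beta$ on $\mathbb R^p$, and its support is $\mathcal B$. It is the limit of (4.1) on the coordinate subspace indexed by $\{j:|\tilde\beta_j|>\tau\}$, with the step size and rate of Theorem 3.*

*If A.4 also holds, then for fixed $q$:*

2. *(Oracle property) For $W_n\in\mathbb R^{q\times d}$ with $W_nW_n^T\to G_0$,*

$$
\sqrt n\,\sigma^{-1}W_n\Sigma_{\mathcal B\mathcal B}^{1/2}(\hat\beta_{\mathcal B}-\beta_{0\mathcal B})\xrightarrow{d}N(0,G_0).
$$

3. *(Wilks's theorem) For $L_n\in\mathbb R^{q\times d}$ of rank $q$ with $L_n\beta_{0\mathcal B}=0$,*

$$
2\Big\{\min_{\beta:L_n\beta_{\mathcal B}=0}\ell_p(\beta)-\min_\beta\ell_p(\beta)\Big\}\xrightarrow{d}\chi_q^2 ,
$$

*where both minima are global.*

Parts 2 and 3 carry the conclusions of Theorems 3 and 4 of Tang and Leng to a computable global minimizer. For sub-Gaussian errors the dimension may be $o(n/\log^2n)$, and the signals need exceed $n^{-1/2}$ only by logarithmic factors. The Gaussian design is more restrictive than their factor model. The condition $d\tau^2\to0$ and the factor $b$ in B.2 are also additional, and are used to exclude distant minimizers.

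## 6 Discussion

For EL in linear models, worst case complexity, convexity and typical computability have different boundaries. The hard instances in Theorem 1 are artificial, and they show that a guarantee must use properties of the data. Theorem 2 shows that convexity of the region can supply such a guarantee only up to $p=(2n)^{1/2}$. This threshold may be approached slowly, because the proof of nonconvexity uses some large errors.

Theorem 3 identifies the limit of one path as the global minimizer. It does not exclude other stationary points, and it does not analyse the local quadratic approximation used by Tang and Leng. We do not know whether its conclusion persists when $p$ is proportional to $n$. Finally, the proof of (4.2) uses the fact that the regressors are among the instruments, so it does not cover general estimating equations.

## Appendix

Norms are Euclidean or operator norms unless marked otherwise. Positive constants $c,C$ may change from line to line.

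### Proof of Theorem 1

We specify each observation by its residual, which is an affine function of the coefficients. For two positive weights $u,u'$, put $x=(u-u')/(u+u')$. Then

$$
\phi(u)+\phi(u')=2\phi\{(u+u')/2\}-\log(1-x^2)\ge-\log(1-x^2),\tag{A1}
$$

with equality for $(u,u')=(1+x,1-x)$.

*Part 1.* Take a 3-SAT formula with $m$ variables. The free coefficients are $\beta_1,\dots,\beta_m$, and a literal is represented by $\beta_j$ or $-\beta_j$. Form the following pairs $(A,B)$ of affine functions: $(4\beta_j-3,\,4\beta_j+3)$ for each variable, and $(1,\,2+\text{the sum of the three literals})$ for each clause. Let $K$ be the number of pairs.

Suppose that the members of each pair have the same sign in $\{-,0,+\}$. Then all $|\beta_j|>3/4$, and every clause has a positive literal, so the formula is satisfiable. Conversely, at a satisfying assignment $\beta\in\{-1,1\}^m$, the members of each pair have the same sign and absolute values in $[1,7]$.

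For $N\ge6$ put $A_k=A+(k/N)(B-A)$. For each pair and each $0\le k<N$, introduce a new coefficient $\theta$ outside $\mathcal B$, and two observations with residuals $A_k-\theta$ and $-A_{k+1}-\theta$. At $\theta=0$, the normal equation for $\theta$ is $uA_k=u'A_{k+1}$. Positive weights therefore force $A$ and $B$ to have the same sign. For each $j\le m$, add two observations with residuals $\pm D-\beta_j$, where $D=57KN^2$. The design has full column rank, and $\ell_{\mathcal B}=\infty$ if the formula is unsatisfiable.

At a satisfying assignment, use the weights $1\pm x$ with $x=(A_{k+1}-A_k)/(A_{k+1}+A_k)$. They solve the equations for the coefficients $\theta$, and $|x|\le3/N$. These observations contribute at most $112KN$ in absolute value to the equation for $\beta_j$. Weights $1\pm y$ on its two extra observations contribute $2Dy-2\beta_j$, so that equation can be solved with $|y|\le1/N$. By (A1), $\ell_{\mathcal B}\le20K/N$. Take $N\ge20K/\delta$, and multiply all observations by $N$ to make the data integers.

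*Part 2.* We reduce from finding the clique number $\omega$ of a graph with $m$ vertices and nonempty edge set $E$. The first step adapts the reduction to biquadratic optimization in Ling et al. (2009).

Let $e_i$ be the coordinate vectors of $\mathbb R^m$. For each edge $\{i,j\}$, list the pairs $(e_i+e_j,e_i+e_j)$ and $(e_i-e_j,e_i-e_j)$, and two copies of $(e_g,e_h)$ for each $(g,h)\notin\{i,j\}^2$. Denote the whole list by $(v_k,w_k)$, $k\le K=O(m^4)$. Expansion gives

$$
\sum_k(v_k^Tx)^2(w_k^Tz)^2=2|E|\,\|x\|^2\|z\|^2+8\sum_{\{i,j\}\in E}x_iz_ix_jz_j .
$$

By Motzkin and Straus (1965), the maximum of $\sum_{\{i,j\}\in E}y_iy_j$ over probability vectors is $(1-1/\omega)/2$. Unit vectors satisfy $\sum|x_iz_i|\le1$, and every probability vector has the form $(x_i^2)$. Hence the maximum of the display over unit vectors is $F_\omega=2|E|+4(1-1/\omega)$. It follows that

$$
T(x,y,z)=\sum_ky_k(v_k^Tx)(w_k^Tz)
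$$

has maximum $F_\omega^{1/2}$ over unit vectors $x,y,z$.

Call a relation $\beta_g=x_gL_g(\beta)$ a gate, where $x_g$ is a variable used only there and $L_g$ is an affine function of earlier coefficients with coefficients in $\{0,\pm1\}$. From an input $J$, three layers of gates produce

$$
\alpha_i=x_iJ,\qquad\alpha'_k=y_kv_k^T\alpha,\qquad\alpha''_j=z_j\sum_kw_{kj}\alpha'_k .
$$

Their output is $\sum_j\alpha_j''=J\,T(x,y,z)$. Connect $N$ such blocks in series, with first input 1. Let $L_p$ be the last output, and add the relation $\beta_p=L_p$, with $x_p=1$. The solution $\beta^*$ of this recursion satisfies

$$
\beta_p^*=\prod_{j=1}^NT(x^{(j)},y^{(j)},z^{(j)}).
$$

Put $\vartheta=2^{-p^2}$. For gate $g<p$, create two observations with residuals $\vartheta^g(\pm L_g-\beta_g)$. Create one more with residual $\vartheta^p(L_p-\beta_p)$. The design has full column rank, $n=O(Nm^4)$, and the data have bit length polynomial in $n$.

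Let $r$ be half the critical value. Consider weights with $\sum\phi(u_i)\le r$; they lie in a fixed compact subset of $(0,\infty)$. Let $\beta$ be the weighted least squares estimate, and define $x_g$ from the two weights of gate $g$ as in (A1). Later observations enter the normal equation for $\beta_g$ with a relative factor $O(\vartheta^2)$, so

$$
|\beta_g-x_gL_g(\beta)|\le C\vartheta^2p^2(1+\|\beta\|_\infty).
$$

The recursion amplifies errors by at most $2^p$, and $\|\beta^*\|_\infty\le2^p$. Thus $\|\beta-\beta^*\|_\infty\le Cp^24^p\vartheta^2$ for large $p$.

By (A1), $\sum_{g<p}x_g^2\le r$. The arithmetic-geometric mean inequality over the $3N$ layers gives

$$
|\beta_p^*|\le H_\omega:=F_\omega^{N/2}\{r/(3N)\}^{3N/2}.
$$

Conversely, choose maximizing directions, give each layer squared norm $1-e^{-r/(3N)}$, and use the weights $1\pm x_g$. Within a layer $\prod(1-x_g^2)\ge1-\sum x_g^2$, so the total cost is at most $r$. Since $1-e^{-t}\ge te^{-t}$, this gives $|\beta_p^*|\ge e^{-r/2}H_\omega$, and either sign is possible.

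As $H_\omega\ge e^{-Cp\log p}$, the error $\beta_p-\beta^*_p$ is negligible. The upper endpoint and the length of the interval are therefore both within constant factors of $H_\omega$. Finally, $H_\omega/H_{\omega-1}\ge\exp(cN/m^4)$. Take $N=m^j$ with a fixed integer $j>8/\gamma$, so that $n^{1-\gamma}=o(N/m^4)$. The stated approximation then determines $\omega$. So do membership queries at rational points between the ranges for successive values of $\omega$. ∎

For the remaining proofs, put $\Omega=E(\epsilon_i^2X_iX_i^T)$ and $\xi=n^{-1}\sum X_i\epsilon_i$. Under A.1 and A.2, the eigenvalues of $\Omega$ are bounded above and away from zero. Write $X_I$ for the rows of $X$ indexed by $I$.

**Lemma 1.** *Under A.1–A.3, with probability tending to one, $\max_i|\epsilon_i|\le b$,*

$$
\Big\|\frac1n\sum X_iX_i^T-\Sigma\Big\|+\Big\|\frac1n\sum\epsilon_i^2X_iX_i^T-\Omega\Big\|\le C\{b(p/n)^{1/2}+n^{-1/3}\},\tag{A2}
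$$

*and, for all nonempty $I$,*

$$
\|X_I\|^2\le C\{p+|I|\log(en/|I|)\}.\tag{A3}
$$

*If $X_i\sim N(0,I_p)$, then also, for all $|I|\le p$, the singular values of $X_I$ differ from $\sqrt p$ by at most $C(|I|\log n)^{1/2}$.*

### Proof of Lemma 1

For a unit vector $v$, the $k$th moment of $\epsilon_i^21(|\epsilon_i|\le b)(v^TX_i)^2$ is at most $k!\,C^kb^{2k-2}$. Bernstein's inequality and a $1/4$-net of size $9^p$ bound the deviation of the truncated matrix by $Cb(p/n)^{1/2}$. By Hölder's inequality, truncation changes its mean by at most $CP(|\epsilon_i|>b)^{1/3}$. The unweighted matrix is treated in the same way.

For fixed $I$, we have $\|X_I\|\le C(\sqrt p+\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2}$. In the Gaussian case, the singular values lie in $\sqrt p\pm(\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2/2}$. See Vershynin (2012, Theorem 5.39 and Corollary 5.35). Union bounds over $I$ finish the proof. ∎

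From now on we work on this event. We also assume $\|\xi\|\le K_0(p/n)^{1/2}$, which by Markov's inequality fails with probability $O(K_0^{-2})$. The constant $K_0$ is arbitrary. Generic constants may depend on it, but $s_0,c_0,c_1$ do not.

**Lemma 2.** *There are $c_0,c_1,c_2>0$ with the following property for large $n$. Suppose that (2.2) holds at $\hat\beta$ with values $\hat u_i,\hat l_i,\hat r_i$, where $\max|\hat r_i|\le2b$ and $\max|\hat l_i|\le c_2/b$. Then (4.2) holds whenever $\ell(\beta)\le c_0n$, with $\nabla\ell(\hat\beta)=-\sum\hat u_i\hat l_iX_i$.*

### Proof of Lemma 2

For small $c_2$, all $\hat u_i$ lie in $[1/2,2]$. Let $u_i$ be the optimal weights at $\beta$, let $y_i=X_i^T(\beta-\hat\beta)$, and put

$$
D=\sum\phi(u_i/\hat u_i),\qquad W=\sum(1+u_i)y_i^2,\qquad S=\sum|u_i-\hat u_i|\,|y_i|.
$$

Since $1/\hat u_i=1+\hat l_i\hat r_i$,

$$
\phi(u_i)-\phi(\hat u_i)=\phi(u_i/\hat u_i)-\hat l_i\hat r_i(u_i-\hat u_i).
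$$

The two sets of normal equations are $\sum\hat u_iX_i\hat r_i=0$ and $\sum u_iX_i(\hat r_i-y_i)=0$. Multiplying them by $\hat\lambda$ and by $\beta-\hat\beta$ gives, respectively,

$$
\ell(\beta)-\ell(\hat\beta)-\nabla\ell(\hat\beta)^T(\beta-\hat\beta)=D-\sum(u_i-\hat u_i)\hat l_iy_i,\tag{A4}
$$

$$
\sum u_iy_i^2=\sum(u_i-\hat u_i)\hat r_iy_i\le2bS.\tag{A5}
$$

At most $c_0n/\phi(1/2)$ of the weights $u_i$ are below $1/2$. By (A2) and (A3), for small $c_0$ these indices carry at most half of $\sum y_i^2$. Hence $W\le5\sum u_iy_i^2$.

The bound $\phi(v)\ge(v-1)^2/\{2(1+v)\}$ and the Cauchy–Schwarz inequality give $S\le C(DW)^{1/2}$. With (A5), this yields $W\le Cb^2D$ and $S\le CbD$. The right side of (A4) is therefore at least $(1-Cc_2)D\ge D/2$. Finally, $D\ge cW/b^2\ge cn\|\beta-\hat\beta\|^2/b^2$. ∎

### Proof of Theorem 2

By equivariance take $\Sigma=I_p$ and $\sigma=1$. Then A.1–A.3 hold with $b=2(\log n)^{1/2}$. Let $e_i$ now denote the least squares residuals. Given $X$, the variable $e_i-\epsilon_i$ is centered normal with variance at most $C(p+\log n)/n$. Thus $\max|e_i-\epsilon_i|=o_p(1)$. Write $X_I^+=X_I^T(X_IX_I^T)^{-1}$.

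*Part 1.* Put $\eta=n^{-1/10}$. All bounds below are uniform over $\beta\in\mathcal C(c_n)$.

Lemma 2 at $\tilde\beta$, where the multiplier is zero, gives $\|\beta-\beta_0\|^2\le Cb^2p/n$. Since $p=O(\sqrt n)$, it follows that $\max|r_i|\le Cb$ and $\sum(r_i-\epsilon_i)^2\le Cb^2p$. Let $J$ be the set of indices with $|u_i-1|>\eta$ or $|r_i-\epsilon_i|>\eta$. Then $|J|\le Cb^2p/\eta^2$, and (A3) gives

$$
b^2\|X_J\|^2=O(n\eta).\tag{A6}
$$

Consequently $n^{-1}\sum_{i\notin J}r_i^2X_iX_i^T=I_p+O(\eta)$. In particular, $\ell$ is smooth near $\beta$. Outside $J$ we have $2\phi(u_i)=\{1+O(\eta)\}l_i^2r_i^2$, so $n\|\lambda\|^2\le\{1+o(1)\}p$. By Lemma 1,

$$
\max_il_i^2\le\|\lambda\|^2\max_i\|X_i\|^2\le p^2/n+o(1)\le2-2\delta
$$

for some fixed $\delta\in(0,1)$. Add to $J$ the indices with $|l_i|>\eta$. There are at most $Cp/\eta^2$ of them, so (A6) still holds.

Choose a constant $K\ge2$ with $(2-2\delta)/(1-1/K)\le2-\delta$, and let $H=\{i:u_i>K\}\subset J$. For $i\in H$,

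$$
\theta_i:=-\frac{l_i}{r_i}=\frac{l_i^2}{1-1/u_i}=\frac{1-1/u_i}{r_i^2}\in[c/b^2,\ 2-\delta].\tag{A7}
$$

Thus $c|H|/b^2\le\|X_H\lambda\|^2\le C(p+|H|\log n)p/n$, which gives $|H|\le Cb^2p^2/n$. By Lemma 1, $X_H$ has condition number $1+O(\eta)$ when $H$ is nonempty.

Differentiate the dual objective in (2.1) twice along the direction $(-v,h)$ in $(\lambda,\beta)$. Taking the Schur complement gives

$$
h^T\nabla^2\ell(\beta)h=\max_v\sum_i\big\{2u_i(X_i^Tv)(X_i^Th)-u_i^2(r_iX_i^Tv+l_iX_i^Th)^2\big\}.
$$

For a unit vector $h$, choose $v=h+X_H^+\operatorname{diag}(\theta_i-1)X_Hh$, or $v=h$ if $H$ is empty. By (A7), $\|v-h\|\le1-c/b^2$.

For $i\in H$ we have $X_i^Tv=\theta_iX_i^Th$, so the square vanishes and the summand is nonnegative. The summands in $J\setminus H$ total $O(n\eta)$ by (A6). Outside $J$, replacing $(u_i,r_i,l_i)$ by $(1,\epsilon_i,0)$ changes the sum by $O(n\eta)$. Using (A2) and (A6), we obtain

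$$
n^{-1}h^T\nabla^2\ell(\beta)h\ge2v^Th-\|v\|^2-O(\eta)=1-\|v-h\|^2-O(\eta)>0 .
$$

So $\mathcal C(c_n)$ is locally convex. By the Tietze–Nakajima theorem, a closed, connected and locally convex subset of $\mathbb R^p$ is convex (Tietze, 1928).

*Part 2.* We first justify (3.1). Let a set $I$ of size $k\asymp p^2/n$ and a vector $t\in\mathbb R^I$ depend only on the errors. Suppose that, for $i\in I$, the numbers $t_i$ and $x_i=\epsilon_i-t_i$ lie in a fixed compact subset of $(0,\infty)$, and $t_ix_i\ge1$. We claim that

$$
\ell(\tilde\beta+X_I^+t)=\frac np\Big\{\sum_{i\in I}f(\epsilon_i,t_i)+o_p(k)\Big\}.\tag{A8}
$$

Lemma 1 gives $p^{-1}X_IX_I^T=I_k+o(1)$. For $j\notin I$, the row $X_j$ is independent of $X_I$ and the errors. Hence, for any $w$ with bounded entries that depends only on the errors,

$$
\max_{j\notin I}|X_j^TX_I^+w|=O_p\{(k\log n/p)^{1/2}\}=o_p(1/b).\tag{A9}
$$

The residuals at $\tilde\beta+X_I^+t$ are therefore $x_i+o_p(1)$ on $I$ and $\epsilon_j+o_p(1)$ off $I$, uniformly. Put $z_i=l_ir_i$ and $\psi(z)=z-\log(1+z)\ge0$. Since $X^Te=0$, the dual objective equals

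$$
-\lambda^TX^TXX_I^+t-\sum_i\psi(z_i).\tag{A10}
$$

For the lower bound, take $\lambda=X_I^+w$ with $w_i=-(1-\delta)/x_i$ and $\delta\in(0,1)$ fixed. The first term of (A10) is $(n/p)\{-w^Tt+o_p(k)\}$. The terms $\psi(z_i)$ on $I$ total $O_p(k)$. By (A9) and (A2), the others total at most $(n/p)\{\|w\|^2/2+o_p(k)\}$. Letting $\delta\downarrow0$ gives the lower bound in (A8).

For the upper bound, put $m_i=t_i/x_i-1/x_i^2\ge0$. Drop the terms $\psi(z_i)$ on $I$ from (A10), and add the nonnegative quantity $(n/p)\sum_Im_i(1+z_i)$. The result is

$$
\frac np\sum_Im_i+nv^T\lambda-\Psi(\lambda),\qquad\Psi(\lambda)=\sum_{j\notin I}\psi(z_j),
$$

where $v=p^{-1}\sum_Im_ir_iX_i-n^{-1}X^TXX_I^+t$. As $m_ix_i-t_i=-1/x_i$,

$$
\|v\|^2=p^{-1}\Big\{\sum_Ix_i^{-2}+o_p(k)\Big\}\asymp p/n .
$$

Let $\|\lambda\|\le3\|v\|$ and $J=\{j:|l_j|>\rho^{1/4}/b\}$. By (A3), $|J|\rho^{1/2}/b^2\le C(p+|J|\log n)p/n$. Thus $|J|\log n=o(p)$ and $b^2\|X_{I\cup J}\|^2=o(n)$. Outside $I\cup J$, all $z_j$ are uniformly small. Hence

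$$
\Psi(\lambda)\ge\{1-o_p(1)\}n\|\lambda\|^2/2
$$

uniformly on this ball. The concave function $nv^T\lambda-\Psi(\lambda)$ vanishes at zero and is negative on the boundary of the ball, so it is negative outside. Its supremum is at most $\{1+o_p(1)\}n\|v\|^2/2$. Since $m_i+1/(2x_i^2)=f(\epsilon_i,t_i)$, this proves (A8).

Now fix $B>1$. Take $\epsilon$ slightly above $3/\sqrt2$ and $x$ slightly below $3/(2\epsilon)$, and put $t^0=\epsilon-x$. Then $t^0x>1$, $f(\epsilon,t^0)<B$ and $\partial_t^2f(\epsilon,t^0)<0$. We can thus choose nearby points $t^\pm$ with midpoint $t^0$, and $\delta>0$, such that

$$
f(\epsilon,t^0)>\tfrac12\{f(\epsilon,t^+)+f(\epsilon,t^-)\}+2\delta,\qquad w^\pm:=B-\delta-f(\epsilon,t^\pm)>0 .
$$

Let $w^0=(w^++w^-)/2$. The function $f(\epsilon,t)+w$ is below $B$ at $(t^\pm,w^\pm)$ and above $B$ at $(t^0,w^0)$.

For $w>0$, we have $Kf(D,Dw/K)\to w$ as first $D\to\infty$ and then $K\to\infty$, and the condition $tx>1$ holds for large $D$. Fix $K$ and $D$ so large that the three strict inequalities remain true for $f(\epsilon,t)+Kf(D,Dw/K)$.

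By passing to subsequences, assume that $p^2/(2n)$ has a limit in $(1,\infty]$. If the limit is finite, let it be $B$ and put $N=1$. Otherwise put $B=2$ and $N=\lfloor p^2/(4n)\rfloor$. In both cases $c_n/2=(n/p)N\{B+o(1)\}$.

Let $I$ index the $N$ errors closest to $\epsilon$ and the $NK$ errors closest to $D$. They are uniformly within $o_p(1)$ of these values, because $N=o(n)$. Give them the displacements $t$ and $Dw/K$, respectively. By (A8), with probability tending to one, the two parameter values obtained from $(t^\pm,w^\pm)$ belong to $\mathcal C(c_n)$ and their midpoint does not.

*Part 3.* Let $I$ index the $k=\lfloor pc_n/(2n)\rfloor$ largest errors. Use the weight $1+n/p$ on $I$ and the weight 1 elsewhere. The cost is at most $kn/p\le c_n/2$, so the weighted least squares estimate $\beta$ lies in $\mathcal C(c_n)$. It satisfies

$$
(n^{-1}X^TX+p^{-1}X_I^TX_I)(\beta-\tilde\beta)=p^{-1}X_I^Te_I .
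$$

The matrix on the left is $I_p+P+o(1)$, where $P$ projects on the row space of $X_I$. Hence $\|\beta-\tilde\beta\|^2=\{1+o(1)\}\|e_I\|^2/(4p)$. Finally,

$$
\min_{i\in I}e_i^2\ge\{2-o_p(1)\}\log(n/k)=\{4-o_p(1)\}\log(n/p),
$$

which gives the assertion. ∎

### Proof of Theorem 3

We construct a nearly linear system, and then show that it agrees with the EL equations along the whole path.

*Step 1: a modified system.* Put $\eta=\rho^{1/4}$ and $Q=[-\eta/b,\eta/b]\times[-\eta,\eta]$. For $(l,t)\in Q$, let $r=\epsilon_i-t$ and $u=(1+lr)^{-1}$, and define

$$
f_i(l,t)=ur,\qquad g_i(l,t)=ul .
$$

Their gradients are $(-r^2u^2,-u^2)$ and $(u^2,l^2u^2)$, and $|lr|\le2\eta$. The remainders

$$
f_i(l,t)-(\epsilon_i-t-\epsilon_i^2l),\qquad g_i(l,t)-l
$$

therefore vanish at the origin and have Lipschitz constants at most $C\eta(1+\epsilon_i^2)$ on $Q$. Extend the remainders to $\mathbb R^2$ by composing them with the projection on $Q$. This extends $f_i$ and $g_i$ and preserves those constants.

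For $z=(\lambda,\Delta)$, where $\Delta$ stands for $\beta-\beta_0$, put

$$
F(z)=\frac1n\sum X_if_i(X_i^T\lambda,X_i^T\Delta),\qquad G(z)=\frac1n\sum X_ig_i(X_i^T\lambda,X_i^T\Delta).
$$

By (A2) and the Cauchy–Schwarz inequality with weights $1+\epsilon_i^2$,

$$
F(z)=\xi-\Sigma\Delta-\Omega\lambda+R_1(z),\qquad G(z)=\Sigma\lambda+R_2(z).\tag{A11}
$$

Here $R_1(0)=R_2(0)=0$, and the global Lipschitz constants of $R_1,R_2$ are bounded by a deterministic sequence tending to zero. The same is true, uniformly in $i$, if observation $i$ is omitted from $F$, $G$ and $\xi$, because $b^2\|X_i\|^2/n=O(\rho)$.

*Step 2: contraction.* By the contraction principle, $F(\lambda,\Delta)=0$ has a unique solution $\lambda(\Delta)$ for each $\Delta$. By (A11),

$$
-G\{\lambda(\Delta),\Delta\}=\Sigma\Omega^{-1}(\Sigma\Delta-\xi)+R(\Delta),
$$

where $R$ has Lipschitz constant $o(1)$ and $\|R(0)\|=o(\|\xi\|)$. The eigenvalues of $\Sigma\Omega^{-1}\Sigma$ are bounded above and away from zero. Hence, for small $s_0$ and $c_1$, the map

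$$
T(\Delta)=\Delta+s\,\Pi\,G\{\lambda(\Delta),\Delta\}
$$

contracts $\mathcal M-\beta_0$ by the factor $1-c_1s$.

Let $\Delta^k$ be its iterates from $\beta^{(0)}-\beta_0$, and put $\lambda^k=\lambda(\Delta^k)$ and $z^k=(\lambda^k,\Delta^k)$. The point of $\mathcal M-\beta_0$ nearest the origin has norm $O\{(p/n)^{1/2}\}$. It is moved a distance of at most that order by $T$, and it is within that order of $\Delta^0$. Therefore $\sup_k\|z^k\|\le C(p/n)^{1/2}$.

*Step 3: the modification is never used.* Construct $z^{k,i}=(\lambda^{k,i},\Delta^{k,i})$ in the same way without observation $i$, including the least squares start. Set it to zero if the reduced sample violates the bounds used in Steps 1 and 2. Then $z^{k,i}$ is independent of $X_i$ and has norm at most $C(p/n)^{1/2}$. By A.1 and a union bound, with probability tending to one,

$$
|X_i^T\lambda^{k,i}|+|X_i^T\Delta^{k,i}|\le C(p\log n/n)^{1/2}=C\rho^{1/2}/b\qquad(i,k\le n).
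$$

With a larger $C$, this also covers polynomially many subspaces.

At $z^{k,i}$, the omitted terms of $F$ and $G$ consequently have norm at most $C\zeta_i$, where $\zeta_i=b\|X_i\|/n$. So does the omitted term of the least squares equations at $\Delta^{0,i}$. From (A2) and (A11) we obtain

$$
\|\Delta^0-\Delta^{0,i}\|+\|\lambda(\Delta^{k,i})-\lambda^{k,i}\|+\|T(\Delta^{k,i})-\Delta^{k+1,i}\|\le C\zeta_i .
$$

Since $T$ is a contraction, $\|z^k-z^{k,i}\|\le C\zeta_i$ for $k\le n$. Therefore

$$
|X_i^T\lambda^k|+|X_i^T\Delta^k|\le C\rho^{1/2}/b+Cb(p+\log n)/n=o(\eta/b).
$$

Iterates after the $n$th are exponentially close to $z^n$, so this bound holds for all $k$ and for the limit $\hat z=(\hat\lambda,\hat\Delta)$.

All these points have their arguments in $Q$. Thus $\lambda^k$ solves (2.2) at $\beta_0+\Delta^k$, where $n^{-1}\sum u_i^2r_i^2X_iX_i^T=\Omega+o(1)$ and $\nabla\ell=-nG(z^k)$. By induction, $\beta^{(k)}=\beta_0+\Delta^k$.

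*Step 4: global optimality.* At $\hat\beta=\beta_0+\hat\Delta$ we have $\Pi\nabla\ell(\hat\beta)=0$ and

$$
\ell(\hat\beta)\le\sum\hat l_i\hat r_i=\hat\lambda^T(n\xi-X^TX\hat\Delta)\le Cp .
$$

By Step 3, Lemma 2 applies and gives (4.2). Hence every other point of $\mathcal M$ with $\ell\le c_0n$ has a strictly larger value. So does every point with $\ell>c_0n$, since $p=o(n)$. ∎

**Lemma 3.** *Assume A.1–A.4 with $\Sigma=I_p$ and $\sigma=1$. Let $\mathcal M=\beta_0+M$ for a nonrandom linear subspace $M$, and let $\hat\beta$ be as in Theorem 3.*

1. *Uniformly over any $O(n)$ nonrandom unit vectors $v$,*
$$|v^T(\hat\beta-\beta_0)|+n^{-1}|v^T\nabla\ell(\hat\beta)|=O_p[\{(\log n)/n\}^{1/2}].$$
2. *Let $V\subset M$ be a nonrandom subspace of bounded dimension, with projection $P_V$. Then $P_V(\hat\beta-\beta_0)=P_V\xi+o_p(n^{-1/2})$, and*
$$2\Big\{\min_{\beta_0+(M\cap V^\perp)}\ell-\ell(\hat\beta)\Big\}=n\|P_V\xi\|^2+o_p(1).$$

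### Proof of Lemma 3

We delete predictors, as in El Karoui et al. (2013). Consider $\Phi=(F,\Pi G)$ on $\mathbb R^p\times M$. By (A11), its linear part is

$$
(\lambda,\Delta)\mapsto(-\lambda-\Delta,\ \Pi\lambda),
$$

which has a bounded inverse, and its remainder has Lipschitz constant $o(1)$. Its unique zero is $\hat z$.

Let $V$ have bounded dimension, with $V\subset M$ or $V\perp M$. Let $z^\circ$ be the zero of the corresponding modified system for the design projected on $V^\perp$ and the subspace $M\cap V^\perp$. As before, set it to zero if the reduced data violate the required bounds. Let $f^\circ,g^\circ\in\mathbb R^n$ collect the values of $f_i,g_i$ at $z^\circ$. These vectors and the errors are jointly independent of $XP_V$.

We have $\|z^\circ\|\le C(p/n)^{1/2}$ and $|f_i-\epsilon_i|+|g_i|\le C(1+\epsilon_i^2)(|l|+|t|)$. By (A2),

$$
\|f^\circ-\epsilon\|+\|g^\circ\|\le Cb\sqrt p=o(\sqrt n).
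$$

The vectors $F_V=n^{-1}P_VX^Tf^\circ$ and $G_V=n^{-1}P_VX^Tg^\circ$ are thus conditionally centered Gaussian with covariance $O(1/n)$. Moreover,

$$
F_V=P_V\xi+o_p(n^{-1/2}),\qquad G_V=o_p(n^{-1/2}).\tag{A12}
$$

Since $\Phi(z^\circ)=(F_V,\Pi G_V)$, we have $\|\hat z-z^\circ\|\le C(\|F_V\|+\|G_V\|)$. The same bound holds for $\|P_V\hat\Delta\|$ and $\|P_VG(\hat z)\|$, because $P_V\Delta^\circ=0$ and $P_VG(z^\circ)=G_V$. Part 1 follows by splitting each $v$ into its components in $M$ and $M^\perp$ and taking a Gaussian union bound.

For part 2, let $\check z$ be the solution with the full design and the subspace $M\cap V^\perp$. The problems defining $\hat z$ and $\check z$ share the same $z^\circ$. Inverting their linear parts and using (A12) gives

$$
\hat z-z^\circ=(0,P_V\xi)+o_p(n^{-1/2}),\qquad\check z-z^\circ=(P_V\xi,0)+o_p(n^{-1/2}).
$$

The first expansion proves the first assertion. Together they give

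$$
\check z-\hat z=:(\delta_\lambda,\delta_\Delta)=(P_V\xi,-P_V\xi)+o_p(n^{-1/2}).
$$

As $Q$ is convex, the dual objective in (2.1) has gradient $n(F,-G)$ on the segment from $\hat z$ to $\check z$. Also $F(\hat z)=0$ and $G(\hat z)^T\delta_\Delta=0$. Integrating (A11) along the segment, we find that the two minima differ by

$$
-\frac n2\{\|\delta_\lambda\|^2+2\delta_\lambda^T\delta_\Delta\}+o_p(1)=\frac n2\|P_V\xi\|^2+o_p(1).\qquad∎
$$

### Proof of Theorem 4

Let $\hat\beta$ first denote the minimizer of $\ell$ over vectors supported on $\mathcal B$. Then

$$
\|\hat\beta-\beta_0\|_\infty+n^{-1}\|\nabla\ell(\hat\beta)\|_\infty+\|\tilde\beta-\beta_0\|_\infty=O_p(\kappa).\tag{A13}
$$

In general this follows from the Euclidean bounds in the proof of Theorem 3. Under A.4 it follows from Lemma 3 after standardizing the design and the errors. The bound on $\tilde\beta$ is the case $\mathcal M=\mathbb R^p$. By B.1 and B.2, with probability tending to one, thresholding $\tilde\beta$ at $\tau$ recovers $\mathcal B$, and $\min_{j\in\mathcal B}|\hat\beta_j|/(b\tau)$ exceeds any fixed constant.

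Suppose that $\ell_p(\beta)\le\ell_p(\hat\beta)$. Then $\ell(\beta)\le Cp+Cnd\tau^2=o(n)$, so (4.2) applies. Put $h=\beta-\hat\beta$. The gradient at $\hat\beta$ vanishes on $\mathcal B$, and hence

$$
\begin{aligned}
\frac{\ell_p(\beta)-\ell_p(\hat\beta)}n\ge{}&\sum_{j\notin\mathcal B}\Big\{\frac{c_1h_j^2}{b^2}-O_p(\kappa)|h_j|+p_\tau(|h_j|)\Big\}\\
&+\sum_{j\in\mathcal B}\Big\{\frac{c_1h_j^2}{b^2}+p_\tau(|\beta_j|)-\frac{(a+1)\tau^2}2\Big\}.
\end{aligned}
$$

Every summand with $h_j\ne0$ is positive, with probability tending to one. In the first sum, if $|h_j|\le\tau$ this follows from $\kappa=o(\tau)$. If $|h_j|>\tau$, the summand is at least $\tau^2-O_p(b^2\kappa^2)>0$. In the second sum, the penalty terms cancel if $|\beta_j|\ge a\tau$. Otherwise $|h_j|/(b\tau)$ is arbitrarily large and the quadratic term dominates. Thus $h=0$, and part 1 follows from Theorem 3.

Under A.4, the standardized parameter is $\Sigma^{1/2}(\beta-\beta_0)/\sigma$. On the submodel, its map to $\Sigma_{\mathcal B\mathcal B}^{1/2}(\beta_{\mathcal B}-\beta_{0\mathcal B})/\sigma$ is an isometry. In standardized units and given the errors, $\sqrt n\,\xi$ is centered normal with covariance $(\|\epsilon\|^2/n)I_p$, and $\|\epsilon\|^2/n\to1$ in probability. Part 2 follows from Lemma 3, with $V$ spanned by the vectors corresponding to the rows of $W_n$.

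For part 3, let $\check\beta$ minimize $\ell$ subject to support in $\mathcal B$ and $L_n\beta_{\mathcal B}=0$. This subspace contains $\beta_0$, so (A13) holds for $\check\beta$. For any competitor with $L_n\beta_{\mathcal B}=0$, the coordinates in $\mathcal B$ together contribute zero to $\nabla\ell(\check\beta)^T(\beta-\check\beta)$. The argument for part 1 therefore shows that $\check\beta$ is the global minimizer of $\ell_p$ under the null hypothesis.

The penalties at $\check\beta$ and $\hat\beta$ are equal with probability tending to one. By Lemma 3, the statistic is $n\|P_V\xi\|^2+o_p(1)$ for a subspace $V$ of dimension $q$, and it converges in distribution to $\chi^2_q$. ∎
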